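# Natural Policy Gradient in Robust Constrained MDPs: Turing Completeness and Tight Limits on Iteration Complexity Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

A robust constrained Markov decision process (RCMDP) asks for a policy of small worst-case cost whose worst-case safety cost stays below a threshold. Natural policy gradient (NPG) methods for this problem keep one robust critic per cost. One such method has been claimed to find an $\epsilon$-optimal feasible policy in $O(\epsilon^{-2})$ iterations. We show that these methods admit no computable iteration bound. With one constraint, two actions, any discount factor and an arbitrarily small uncertainty set, they simulate an arbitrary program, and they converge to the optimal policy exactly when it halts. This holds under all the assumptions of the claimed guarantee. We then determine what can be guaranteed. For Kullback–Leibler (KL) radius $\rho$ and effective horizon $H$, switching methods such as the one above have a worst-case error floor of $\Theta(\min\{1,H\sqrt\rho\})$, whereas solving the nominal problem loses only $O(\sqrt{\rho H})$. Finally, the fixed-point equation behind these methods is PPAD-complete below a residual of order $\min\{1,\sqrt{\rho H}\}$ and solvable in polynomial time above that order.

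## 1 Introduction

A policy trained in a simulator should remain safe when the real dynamics differ from the simulated ones. The RCMDP expresses this requirement as

$$\textbf{RCMDP objective:}\quad \min_\pi\ \max_{P\in\mathbb P}J_0^{\pi,P}\quad\text{s.t.}\quad \max_{P\in\mathbb P}J_1^{\pi,P}\le b. \tag{1}$$

NPG converges globally if either the uncertainty or the constraint is removed [2, 3, 5]. Ganguly, Panaganti, Ghosh and Wierman [1] combine the two settings in their robust NPG algorithm (RNPG). It evaluates both robust critics and follows the objective critic or the constraint critic, depending on the current violation. Their Theorem 4.1 states an $O(\epsilon^{-2})$ iteration bound under three assumptions. They ask for weaker assumptions and for a lower bound.

Kitamura et al. [9] have since shown that RCMDP feasibility is NP-hard with many constraints. This leaves open the case of one constraint under the assumptions of [1]. It also leaves open whether NPG is at least a good local method, as projected subgradient descent is. We address the following question.

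> *What does natural policy gradient compute in a robust constrained MDP, and how many iterations can it take?*

**Our Contributions**

- **No computable iteration bound (Theorem 1).** We compile any two-counter machine into an RCMDP with one constraint that satisfies the assumptions of [1]. RNPG stays suboptimal by a fixed amount while the machine runs, and converges to the optimum if it halts. The same instance works for a broad class of step sizes and switching rules. In particular, Theorems 4.1 and 6.1 of [1] are false as stated.
- **A corrected and tight guarantee (Theorem 2).** Without those assumptions, $O(\epsilon^{-2})$ iterations reach error $\epsilon+O(H\sqrt\rho)$, and the second term cannot be improved. Robust critics can therefore be worse, by a factor of order $\sqrt H$, than solving the nominal problem.
- **Hardness for every algorithm (Theorem 3).** Any limit of these methods solves a Bellman equation with two critics. Unless PPAD is solvable in polynomial time, no efficient algorithm improves on the nominal solution's residual bound for this equation by more than an absolute constant factor.

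### 1.1 Related Works

**CMDP and robust MDP:** The switching method CRPO [2] and primal-dual NPG [3] solve constrained MDPs (CMDPs) in $O(\epsilon^{-2})$ iterations. Rectangular robust MDPs admit dynamic programming [4] and convergent policy mirror descent [5]. Our upper bound adapts the CRPO argument.

**RCMDP:** Separate robust critics are used in [1, 6, 7], and an epigraph method is proposed in [8]. The closest negative result is [9]. It refutes the subgradient dominance property used in [8], exhibits bad local minima, and proves the NP-hardness mentioned above. Markov policies can also be worse than history-dependent ones [10]. This does not explain Theorem 1, whose optimal policy is stationary.

**Games and dynamical systems:** Treating successive decisions as separate players goes back to Strotz [11]. The instance in Theorem 2 unravels like the centipede game [12] and the procrastination examples of [13]. Stationary equilibria of turn-based stochastic games are PPAD-hard [18, 19]. There the players have different rewards, while here all states use the same criterion.

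Andrade, Frongillo and Piliouras [14] proved that continuous-time replicator dynamics in matrix games are Turing complete. We need a simulation that tolerates persistent disturbances, and we construct one directly. It borrows piecewise linear simulation of machines from [15] and alternation between two registers from [16]. It is also related to undecidability for reflected fluid models [17].

## 2 Problem Formulation

**RCMDP:** The state and action spaces $\mathcal S,\mathcal A$ are finite. The costs are $c_0,c_1:\mathcal S\times\mathcal A\to[0,1]$, the discount factor is $\gamma\in(0,1)$, and $H=1/(1-\gamma)$. The uncertainty set is the product of the balls
$$\mathbb P_{s,a}=\{p:\mathrm{KL}(p\,\|\,P_0(\cdot|s,a))\le\rho\},\qquad 0<\rho<\log2 .$$
Policies are stationary. Their robust values solve [4]

$$Q_i^\pi(s,a)=(1-\gamma)c_i(s,a)+\gamma\max_{p\in\mathbb P_{s,a}}\langle p,V_i^\pi\rangle,\qquad V_i^\pi(s)=\langle\pi_s,Q_i^\pi(s,\cdot)\rangle. \tag{2}$$

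We write $J_i(\pi)$ for the mean of $V_i^\pi$ under the initial distribution. Values are normalized to $[0,1]$, so those in [1] are $H$ times larger.

**Coins:** Every nominal transition in our hard instances is deterministic or a fair coin toss. The adversary cannot alter a deterministic transition. It can give a coin any bias in $[\frac12-\delta,\frac12+\delta]$, where $0<\delta<\frac12$ and $2\delta^2\le\rho\le4\delta^2$.

## 3 Policy Gradient Methods with Two Critics

### 3.1 The Class of Algorithms

Starting from the uniform policy, we consider updates

$$\pi_{t+1}(a|s)\ \propto\ \pi_t(a|s)\exp\big(-\alpha_{0,t}Q_0^{\pi_t}(s,a)-\alpha_{1,t}Q_1^{\pi_t}(s,a)\big). \tag{3}$$

The weights $\alpha_t=(\alpha_{0,t},\alpha_{1,t})\ge0$ may depend on the whole past. Define the total weight and the imbalance by
$$w_t=\sum_{u<t}(\alpha_{0,u}+\alpha_{1,u}),\qquad r_t=\sum_{u<t}(\alpha_{0,u}-\alpha_{1,u}).$$

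**Definition 1.** A run of (3) is *$(\eta,\bar\alpha)$-admissible* if:

1. $0<\alpha_{0,t}+\alpha_{1,t}\le\bar\alpha$ for all $t$, and $w_t\to\infty$;
2. $\sum\alpha_{0,t}\le\bar\alpha$ over any block of consecutive iterations with $J_1(\pi_t)\ge b+\eta$;
3. $\sum\alpha_{1,t}\le\bar\alpha$ over any block of consecutive iterations with $J_1(\pi_t)\le b-\eta$.

It is a *switching* run if, in addition, each iteration uses one critic and the sums in 2 and 3 vanish.

RNPG has parameters $\alpha>0$, $\lambda\ge1$ and $\xi\ge0$. It takes $\alpha_t=(\alpha/\lambda,0)$ when $J_0/\lambda\ge J_1-b+\xi$, and $\alpha_t=(0,\alpha)$ otherwise. It is therefore an $(\eta,\alpha)$-admissible switching run for every $\eta>\max\{\xi,1/\lambda\}$. So is CRPO with robust critics and a tolerance below $\eta$.

The class also contains the primal-dual rule $\alpha_t=\alpha(1-\mu_t,\mu_t)$, $\mu_{t+1}=\mathrm{Proj}_{[0,1]}(\mu_t+\alpha'(J_1-b))$, with $\bar\alpha=\alpha\lceil1/(\alpha'\eta)\rceil$.

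### 3.2 Their Limit Points

**Intuition:** The gradient of $J_i$ weights each state by its occupancy under the worst model for $c_i$. NPG drops these weights. This is harmless when both costs share a model, because the two weights then agree. In an RCMDP their ratio varies from state to state, so each state ends up pursuing its own trade-off between the costs.

For $\mu\in[0,1]$ let $Q_\mu^\pi=(1-\mu)Q_0^\pi+\mu Q_1^\pi$. Call $(\pi,\mu)$ an *$\epsilon$-equilibrium* if

$$\langle\pi_s,Q_\mu^\pi(s,\cdot)\rangle\le\min_aQ^\pi_\mu(s,a)+\epsilon\ \ \forall s,\qquad (J_1(\pi)-b)_+-\mu(J_1(\pi)-b)\le\epsilon. \tag{4}$$

These are the Bellman and complementary slackness conditions for a pair of robust critics.

**Proposition 1.** *If an $(\eta,\bar\alpha)$-admissible run converges to $\pi$, then $(\pi,\mu)$ is an $\eta$-equilibrium for some $\mu$.*

## 4 Theoretical Results

The assumptions of [1] are as follows.

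**Assumption 1.** An optimal policy $\pi^*$ of (1) satisfies $J_1(\pi^*)\le b-\xi$, where $\xi>0$.

**Assumption 2.** For some $\beta<1$, $\gamma p(s')\le\beta P_0(s'|s,a)$ for all $s,a,s'$ and $p\in\mathbb P_{s,a}$.

**Assumption 3.** One policy minimizes $\max\{V_0^\pi(s)/\lambda,\ V_1^\pi(s)-b\}$ at all states $s$ simultaneously.

Two-counter machines are started with empty counters. Their halting problem is undecidable [21].

**Theorem 1.** *Fix $\gamma\in(0,1)$ and $\rho\in(0,\log2)$. There are $\eta_0>0$ and a computable map from two-counter machines to RCMDPs with one constraint and two actions, such that the following holds. The instance satisfies Assumption 1 for all $\xi\le\eta_0$ and Assumption 3 for all $\lambda$. It satisfies Assumption 2 if $\rho\le1/(2H^2)$. If the machine has running time $N\le\infty$, then for every $(\eta_0,1)$-admissible run:*

*(a) $J_0(\pi_t)\ge J_0(\pi^*)+\eta_0$ for all $t\le N$;*

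*(b) if $N<\infty$, then $\pi_t\to\pi^*$.*

The threshold and the finite set of cost values depend only on $\gamma$ and $\rho$. The machine is encoded in the transition graph.

**Corollary 1.** *It is undecidable whether RNPG converges to an optimal policy. Even on instances where it does, no computable function of $|\mathcal S|$ bounds the number of iterations needed to bring the optimality gap below $\eta_0$.*

Indeed, such a function would give a computable bound on the running time of halting machines. The parameters prescribed in [1] give admissible runs for every iteration budget once $\xi<\eta_0$, or once $\epsilon$ is small in their Theorem 6.1. A machine that never halts is therefore a counterexample to both guarantees.

The next theorem identifies what remains true.

**Theorem 2.** *(a) For an $(\eta,\bar\alpha)$-admissible switching run, set*
$$\epsilon_T=H\Big(\sqrt{\rho/2}+\frac{\bar\alpha}8+\frac{\log|\mathcal A|}{w_T}\Big).$$
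*For every policy $\bar\pi$ with $J_1(\bar\pi)\le b-\eta-\epsilon_T$, some $t<T$ satisfies $J_1(\pi_t)<b+\eta$ and $J_0(\pi_t)\le J_0(\bar\pi)+\epsilon_T$.*

*(b) There are absolute constants $c,C>0$ with the following property. Let $H\ge C$, $\rho\le1/C$ and $\epsilon^\circ=c\min\{1,H\sqrt\rho\}$. Some two-action RCMDP has a policy $\bar\pi$ with $J_1(\bar\pi)\le b-\epsilon^\circ$, such that every admissible run with $\eta,\bar\alpha\le\sqrt\rho/20$ satisfies $J_0(\pi_t)\ge J_0(\bar\pi)+\epsilon^\circ$ for all $t$.*

For RNPG with $\alpha=\epsilon/H$, part (a) gives $\epsilon_T\le H\sqrt{\rho/2}+\epsilon$ after $O(\lambda H^2\log|\mathcal A|/\epsilon^2)$ iterations.

For comparison, solve the nominal CMDP with its threshold lowered by $\sqrt{\rho H/2}$. By Lemma 3 below, the solution is robustly feasible. It is also within $\sqrt{\rho H/2}$ of every policy that has that much slack. At $\rho=1/(2H^2)$ this loss is $O(H^{-1/2})$, while RNPG can lose a constant.

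Momentum, averaging or other modifications cannot make the limit points easy to find.

**Theorem 3.** *There is an absolute constant $c>0$ such that, for all fixed rational $\gamma\in[\frac12,1)$ and $\rho\in(0,\frac18]$:*

*(a) a $\min\{1,\sqrt{\rho H/2}\}$-equilibrium can be computed in polynomial time;*

*(b) for every fixed $0<\epsilon\le c\min\{1,\sqrt{\rho H}\}$, computing an $\epsilon$-equilibrium is PPAD-complete.*

### 4.1 Proof Outline

Let $\sigma(u)=1/(1+e^{-u})$. Let $W$ be a matrix with rows $1,\dots,m$ and columns $0,\dots,m$. A *trajectory of $W$* is a Lipschitz function $\theta:[0,\infty)\to\mathbb R^m$ with $\theta(0)=0$ that satisfies, almost everywhere,

$$\dot\theta_j=W_{j0}+\sum_{k=1}^mW_{jk}\,\sigma(\theta_k+\zeta_k(\tau)),\qquad|\zeta_k(\tau)|\le\tfrac12. \tag{5}$$

The disturbance $\zeta$ is an arbitrary measurable function.

**Realizing (5):** The two adversaries can be made to bias the same coin in opposite directions. A trade-off between $c_0$ and $c_1$ that is neutral at one state then gives an earlier state a strict preference. We use this to implement any integer matrix $W$. Each coordinate is represented by two states whose unwanted continuation values cancel. One further state keeps $r_t$ bounded, and the logits of (3) then follow (5) (Appendix B).

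**Technical Challenge:** The disturbance never vanishes, and the computation may be infinitely long. We store counters in unbounded logits and enlarge their unit geometrically. Each machine step incurs a bounded error, so the relative errors are summable.

**Lemma 1.** *From a two-counter machine with running time $N$, one can compute an integer matrix $W$ and a row $\star$ such that every trajectory has the following properties: (i) $\theta_\star\le0$ on $[0,N]$; (ii) once $\theta_\star$ is positive, it stays positive; (iii) if $N<\infty$, then $\theta_\star\to\infty$.*

**Connecting the machine to the objective:** The coordinate $\theta_\star$ controls an action that lowers both costs once $\theta_\star$ is large (Appendix D). Theorem 3 uses the same construction with $W$ taken from a game (Appendix F).

## 5 Discussions and Limitation

**The gap in the earlier proof:** Appendix B.1 of [1] infers from Assumption 3 that $V_i^\pi(s)\ge V_i^{\pi^*}(s)$ at every state, for the active index $i$. The assumption only compares maxima over $i$. In our instance the inference fails for $i=1$.

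**Other uncertainty sets:** The proof of Theorem 1 uses the KL ball only through the description of coins in Section 2. It applies to any support-preserving ball with $0<\delta<\frac12$, including small $\chi^2$ balls.

**Limitations:** All results are worst-case and assume exact critics. Theorem 1 relies on exact cancellations in the instance, and $\eta_0$ is small. The loss in Theorem 2 is the quantitatively meaningful one. Methods that keep the worst-case occupancy weights, such as projected subgradient descent, lie outside class (3). They reach approximately stationary points in polynomially many iterations [9].

## 6 Conclusions and Future Works

A single robust constraint turns natural policy gradient into a learning process in a game among the states. This process is Turing complete, its fixed points are PPAD-complete to approximate, and its worst-case error is of order $\min\{1,H\sqrt\rho\}$. It remains open whether universality survives sampling noise, and which checkable conditions on an RCMDP restore convergence.

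## Appendix A. Proof of Proposition 1 and Two Lemmas

Throughout the appendices, $\|\cdot\|$ is the maximum norm for vectors and the maximum absolute row sum for matrices.

*Proof of Proposition 1.* Pass to a subsequence along which $\sum_{u<t}\alpha_{1,u}/w_t\to\mu$. The critics are continuous in the policy, so along this subsequence
$$\frac1{w_t}\log\frac{\pi_t(a|s)}{\pi_t(a'|s)}\to Q_\mu^\pi(s,a')-Q_\mu^\pi(s,a).$$
Thus $\pi_s$ is supported on minimizers of $Q^\pi_\mu(s,\cdot)$. If $J_1(\pi)>b+\eta$, admissibility gives $\mu=1$. If $J_1(\pi)<b-\eta$, it gives $\mu=0$. Otherwise the second condition of (4) holds with $\epsilon=\eta$ for every $\mu$. ∎

**Lemma 2.** *Consider an $(\eta,\bar\alpha)$-admissible run and $r^+>0$. Suppose that for all $t<t_1$, $r_t\ge r^+$ implies $J_1(\pi_t)\ge b+\eta$. Then $r_t\le r^++2\bar\alpha$ for all $t\le t_1$. The symmetric lower bound also holds.*

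*Proof.* A maximal block with $r_t\ge r^+$ starts below $r^++\bar\alpha$. During the block, $r_t$ rises by at most $\bar\alpha$. ∎

**Lemma 3.** *Each robust value $Q_i^\pi(s,a)$ or $J_i(\pi)$ exceeds its nominal counterpart by an amount in $[0,\sqrt{\rho H/2}]$.*

*Proof.* The amount is nonnegative because $P_0\in\mathbb P$. The laws of the first $t$ transitions under $P\in\mathbb P$ and under $P_0$ have divergence at most $t\rho$. By the Pinsker and Jensen inequalities, the values differ by at most $(1-\gamma)\sum_t\gamma^t\sqrt{t\rho/2}\le\sqrt{\rho H/2}$. ∎

## Appendix B. Embedding a Matrix in an RCMDP

Write $V=(V_0,V_1)$, $\mathbf 1=(1,1)$, $\mathbf e=(1,-1)$, $p=\frac12+\delta$ and $q=\frac12-\delta$. The actions are $+$ and $-$. They differ only at *decision states*.

At a decision state let $x=\pi(+|s)$, and define the *gain* $G(s)=Q(s,-)-Q(s,+)\in\mathbb R^2$. Then $V(s)=Q(s,-)-xG(s)$. Update (3) adds $\langle\alpha_t,G(s)\rangle$ to the logit $\log\frac x{1-x}$.

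### B.1 Building blocks

Let $L$ be the least positive integer with $g:=\gamma^L\le\frac12$. The following identities hold for every policy, by (2).

- **Sink.** An absorbing state with cost vector $c$ has value $c$. Let $O$ be the zero sink.
- **Regulator.** This decision state pays $(0,1)$ forever after action $+$, and $(1,0)$ forever after action $-$. Its gain is $\mathbf e$, so its logit is $r_t$.
- **Path.** $\mathrm{path}(c,X)$ takes $L$ deterministic steps of cost $c$ to the state $X$. Its value is $(1-g)c+gV(X)$.
- **Adder.** Let $\mathrm{mix}(X,Y)$ be a zero-cost coin between $\mathrm{path}(\mathbf 1,X)$ and $\mathrm{path}(0,Y)$. Both values of the first path are at least $\frac12$, and both values of the second are at most $\frac12$. Its value is therefore $\gamma p(1-g)\mathbf 1+\gamma g(pV(X)+qV(Y))$. Hence $\mathrm{add}(X,Y):=\mathrm{mix}(\mathrm{mix}(O,X),\mathrm{mix}(Y,O))$ has value
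$$a\mathbf 1+\omega(V(X)+V(Y)),\qquad\omega=\gamma^2g^2pq\le\tfrac1{16},$$
for a constant $a$. A complete binary tree of adders of depth $D$ gives each leaf weight $\omega^D$. Its value is within $8^{-D}$ of $a^*\mathbf 1$, where $a^*=a/(1-2\omega)\in[0,1]$.
- **Prism.** Fix an odd $n$. The gadget $\mathrm{prism}(X)$ tosses $n$ zero-cost coins and counts heads. It goes to $X$ if heads have the majority, and to the sink $(0,1)$ otherwise. The adversary for $c_0$ always favors heads, and the adversary for $c_1$ always favors tails. The value is $(0,\ell_0)+\Lambda V(X)$, where $\Lambda=\mathrm{diag}(\ell_0,\ell_1)$ and
$$\ell_0=\gamma^n\Pr[\mathrm{Bin}(n,p)>n/2],\qquad\ell_1=\gamma^n\Pr[\mathrm{Bin}(n,q)>n/2].$$
Here $\ell_0+\ell_1=\gamma^n$, and $0<\ell_1/\ell_0\to0$ as $n\to\infty$.

### B.2 The network

Take an integer matrix $W$, a depth $D\ge2$ with $2^D\ge\|W\|$, and parameters $\iota\in\{0,1\}$ and $\chi>0$ with $(\iota+1)\chi\le\frac14$. Each column $k$ has two states $s_k,s_k'$, specified below.

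For each row $j$, build two adder trees $T_j^-,T_j^+$ of depth $D$. If $W_{jk}>0$, then $W_{jk}$ leaves of $T_j^-$ are $s_k'$, and equally many leaves of $T_j^+$ are $s_k$. If $W_{jk}<0$, use $|W_{jk}|$ leaves with the two states exchanged. All other leaves are $O$.

A *reader of row $j$ with contrast $\chi'\in[0,\frac14]$* is a decision state defined as follows. Action $-$ is the first step of a path of cost $\frac12\mathbf 1$ to $\mathrm{prism}(T_j^-)$. Action $+$ is the first step of a path of cost $\frac12\mathbf 1-\frac{\chi'}{1-g}\mathbf e$ to $\mathrm{prism}(T_j^+)$.

For $j\ge1$, let $s_j$ and $s_j'$ be readers of row $j$ with contrasts $(\iota+1)\chi$ and $\iota\chi$. Denote their probabilities of action $+$ by $x_j$ and $x_j'$. Let $s_0,s_0'$ be sinks with $V(s_0')-V(s_0)=\chi\mathbf e$. Put
$$y_k=\frac{V(s_k')-V(s_k)}\chi,\qquad\kappa=g\omega^D,\qquad\nu_j=\kappa\Lambda\sum_kW_{jk}y_k .$$
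A reader of row $j$ with contrast $\chi'$ then has gain
$$G=\chi'\mathbf e+\chi\nu_j. \tag{6}$$
Since $Q(s_j,-)=Q(s_j',-)$, we obtain
$$y_0=\mathbf e,\qquad y_j=x_j\mathbf e+(x_j-x_j')(\iota\mathbf e+\nu_j). \tag{7}$$
As $\kappa\|W\|\le8^{-D}$, we have $\max_j\|y_j\|\le2+8^{-D}\max_j\|y_j\|$. Therefore $\|y_j\|\le3$ and $\|\nu_j\|\le3\cdot8^{-D}<\frac12$.

### B.3 The iterates follow a trajectory

**Lemma 4.** *Let $\iota=1$, $\ell_1\le\ell_0/3$, $R\ge1$ and $\chi=1/(200R)$. Consider an admissible run with $\bar\alpha\le1$ and $|r_t|\le R$ for all $t\le t_1$, where $t_1\le\infty$. There are a trajectory $\theta$ of $W$ and times $\tau_t\le t$, equal to a fixed positive multiple of $w_t$, with the following property. For $t\le t_1$, every reader of row $j$ with contrast $\chi'$ has logit within $1/200$ of $\theta_j(\tau_t)+\chi'r_t$.*

*Proof.* Let $\varsigma=1/200$, and let $\Delta$ denote the increment from $t$ to $t+1$. Define
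$$Y_k(t)=\chi\kappa\sum_{u<t}\langle\alpha_u,\Lambda y_k(u)\rangle,\qquad\phi=WY .$$
By (6), the logit in question equals $\phi_j+\chi'r_t$. Moreover $Y_0=\tau+\psi$, where
$$\tau_t=\chi\kappa\tfrac{\ell_0-\ell_1}2w_t,\qquad\psi_t=\chi\kappa\tfrac{\ell_0+\ell_1}2r_t .$$
Both $\|W\|\Delta\tau$ and $\|W\||\psi_t|$ are at most $\varsigma/16$. Since $\ell_1\le\ell_0/3$, every vector $v$ satisfies $|\chi\kappa\langle\alpha_t,\Lambda v\rangle|\le3\|v\|\Delta\tau$. Hence $|\Delta\phi_j|\le9\|W\|\Delta\tau\le\varsigma$.

Put $\bar x_j=\sigma(\phi_j)$, $\sigma_j'=\sigma'(\phi_j)$ and $\bar x_0=1$. Moving the argument of $\sigma'$ by at most $\frac12$ changes its value by a factor of at most 2. Thus $|x_j-\bar x_j|\le4\varsigma\sigma_j'$ and $|x_j-x_j'|\le2\varsigma\sigma_j'$. By (7), $\|y_j-\bar x_j\mathbf e\|\le8\varsigma\sigma_j'$. Consequently
$$|\Delta Y_j-\bar x_j\Delta Y_0|\le24\varsigma\sigma_j'\Delta\tau .$$

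Now let $\hat Y_j=Y_j-\bar x_j\psi$, so that $\hat Y_0=\tau$. For $j\ge1$,
$$\Delta\hat Y_j-\bar x_j\Delta\tau=(\Delta Y_j-\bar x_j\Delta Y_0)-\psi_{t+1}\Delta\bar x_j .$$
The last term has absolute value at most $18\varsigma\sigma_j'\Delta\tau$. So $\Delta\hat Y_j/\Delta\tau$ is within $42\varsigma\sigma_j'$ of $\sigma(\phi_j)$. It therefore equals $\sigma(\phi_j+d_j)$ for some $|d_j|\le84\varsigma$.

Set $\theta(\tau_t)=W\hat Y(t)$ and interpolate linearly. Then $\|\theta(\tau_t)-\phi(t)\|\le\varsigma$, and $\theta$ moves by at most $\varsigma$ within a step. Hence (5) holds with $|\zeta_j|\le86\varsigma<\frac12$. If $t_1<\infty$, extend $\theta$ with $\zeta=0$. ∎

## Appendix C. Proof of Lemma 1

Notation here is local to this appendix. Constants in $O(\cdot)$ depend only on the machine and are computable from it. We will choose a small $\varepsilon>0$ and then a large $M$.

**Step 1: the machine as a piecewise linear map.** Instruction $j\in\{1,\dots,I\}$ tests whether counter $i(j)$ is zero. Depending on the result, it adds a fixed integer vector to the counters and jumps to another instruction. Counters never become negative. The halting instruction $I$ loops without changes, and we may assume $N\ge1$.

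Encode a configuration as $X=(a,n)$, where $a$ is the indicator vector of the instruction and $n\in\mathbb N^2$. Let $X_0,X_1,\dots$ be the computation. With $\mathrm{clip}(u)=u_+-(u-1)_+$, put
$$P_j=\mathrm{clip}(4a_j-2),\qquad Z_j=\mathrm{clip}(4(a_j-n_{i(j)})-2).$$
Within distance $\frac18$ of a configuration, $Z_j$ and $P_j-Z_j$ are the exact indicators of the two branches of instruction $j$. Let $F(X)$ have the next instruction vector selected by these indicators, and counters equal to $n_+$ plus the selected increment. Then
$$\|F(X)-X_{k+1}\|\le\|X-X_k\|\qquad\text{whenever }\|X-X_k\|\le\tfrac18. \tag{8}$$

We can write $F(X)=B(CX+c)_+$ with integer $B,C,c$. Append three coordinates to $CX+c$, ignored by $B$: $\mathsf{one}=1$, $\mathsf{halt}=2a_I-1$ and $\mathsf{run}=1-2a_I$. Define the matrix $A$ by $Au=\frac32(CBu+c\,u_{\mathsf{one}})$.

**Step 2: the system.** There are two vector registers $v_0,v_1$. The coordinates of $\theta$ are $y,z,o,\theta_\star$ and, for $l\in\{0,1\}$, the quantities $h_l$ and $h_l\pm v_{l,i}$. For a coordinate $u$, write $[u]$ for its disturbed signal $\sigma(u+\zeta_u)$. Put $f_{l,i}=4([h_l+v_{l,i}]-[h_l])$. The equations are

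$$\begin{aligned}
\dot z&=2[y]-1,\qquad \dot y=-(2[z]-1)+\tfrac12(2[y]-1),\qquad \dot h_l=(-1)^l\dot z-\tfrac14,\\
\dot v_{l,i}&=-4\big([h_l+v_{l,i}]-[h_l-v_{l,i}]\big)+(Af_{1-l})_i,\\
\dot o&=\textstyle\sum_l(f_{l,\mathsf{halt}}-f_{l,\mathsf{run}}),\qquad \dot\theta_\star=2[o]+4[\theta_\star]-1 .
\end{aligned} \tag{9}$$

Every right-hand side is affine in the signals. Let $\vartheta$ be the point with
$$y=\tfrac12,\quad z=0,\quad h_l=-\tfrac14,\quad v_0=\varepsilon(CX_0+c),\quad v_1=0,\quad o=\theta_\star=-1 .$$
In Steps 3–6 we allow $|\zeta|\le1$. We start at time $t_0=M$ from $M\vartheta+O(1)$, with $|z|\le1$ and $h_l=(-1)^lz-t/4$. This last identity is preserved by (9).

**Step 3: the clock.** *There are finite times $t_{k+1}\ge2t_k$ such that, on $[t_k,t_{k+1}]$,*
$$(-1)^kz(t)=\min\{t-t_k,\ t_{k+1}-t\}+O(1).$$

We have $|\dot z|\le1$ and $|\dot y|\le\frac32$. Since $2\sigma(2)-1>\frac34$, we also have
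$$y\ge3\Rightarrow\dot z\ge\tfrac34,\qquad y\le-3\Rightarrow\dot z\le-\tfrac34,\qquad z\ge3\Rightarrow\dot y\le-\tfrac14 .$$

Suppose that $|z(t_k)|\le1$ and $y(t_k)=Y_k\ge200$. The case of negative $y$ is symmetric. Then $z$ passes 3 within six time units, after which $y$ decreases. When $y$ reaches 3, we have $z\ge97$. Next, $y$ crosses $[-3,3]$ within 24 time units, vanishing at some time $t'$. After that $z$ decreases. When $z$ returns to 3 we have $y\le-20$, so $z$ reaches 0 within four more time units. Call this time $t_{k+1}$.

These speed bounds give $|y|\ge|t-t'|/4-O(1)$ and $z\ge\frac34\min\{t-t_k,t_{k+1}-t\}-O(1)$. The tails of $\sigma$ are exponential. Replacing $2[y]-1$ by $\mathrm{sign}(t'-t)$ and $2[z]-1$ by 1 therefore changes all integrals by $O(1)$. This yields the formula for $z$, together with
$$t'-t_k=2Y_k+O(1),\qquad t_{k+1}-t'=2Y_k+O(1),\qquad Y_{k+1}:=-y(t_{k+1})=3Y_k+O(1).$$
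For large $M$, induction gives $t_k\le3Y_k$, and hence $t_{k+1}\ge2t_k$.

**Step 4: one phase.** On $[t_k,t_{k+1}]$ let $l=k\bmod2$ and $u_k=v_l(t_k)$. Assume for now that both registers stay bounded by $t/8$.

All coordinates belonging to register $1-l$ are then at most $-t/8+O(1)$, so their signals are $O(e^{-t/8})$. For large $M$, the input $Af_{1-l}$ is bounded by 1 both pointwise and in integral.

Fix $i$, and abbreviate $v=v_{l,i}$, $f=f_{l,i}$, $u=u_{k,i}$ and $h=h_l$. By Step 3, $h=\bar h+O(1)$, where $\bar h$ first rises with slope $\frac34$ and then falls with slope $-\frac54$. Its peak $(3t_{k+1}-5t_k)/8$ is positive. Let $t^*$ be its first zero. We make three observations.

1. If $v\ge1$, then $[h+v]\ge[h-v]$. If $v\le-1$, the reverse holds. So after taking any value $v^\circ$, the variable $v$ stays in $[\min\{v^\circ,0\}-2,\ \max\{v^\circ,0\}+2]$ for the rest of the phase.
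2. Before $t^*$, $h$ is bounded above by a constant. If $h+v$ exceeds a large enough constant, then $h-v\le-3$ and $\dot h+\dot v\le\frac54-3+1<0$. As $h+v$ starts negative, $h+v\le O(1)$ up to $t^*$. The same holds for $h-v$. Hence $v(t^*)=O(1)$, and by observation 1, $v=O(1)$ afterwards.
3. The integral of $e^{-|\bar h|}$ is $O(1)$. After $t^*$ we have $f=O(e^{-|\bar h|})$. Before $t^*$, $[h]$ has integral $O(1)$. If $u\le0$, so does $[h+v]$. If $u\ge0$, so does $[h-v]$, and (9) then gives $\int_{t_k}^tf=u-v(t)+O(1)$ for $t\le t^*$.

Therefore
$$-O(1)\le\int_{t_k}^tf\le u_++O(1),\qquad\int_{t_k}^{t_{k+1}}f=u_++O(1). \tag{10}$$
Register $1-l$ begins the phase at $O(1)$, by observation 2 in the previous phase or by the initial condition. So
$$u_{k+1}=A(u_k)_++O(1), \tag{11}$$
and both registers are $O(1+\|u_k\|)$ throughout the phase.

These bounds hold up to the first time either register reaches $t/8$. By continuity, that time does not occur in the phase if $\|u_k\|/t_k$ is below a small constant and $M$ is large.

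**Step 5: the errors do not accumulate.** Suppose that (11) holds in all phases before $k$. For $j\le k$ put
$$\beta_j=\frac{(2/3)^j}{\varepsilon M},\qquad\tilde u_j=\beta_ju_j .$$
The $\mathsf{one}$ coordinate of $\tilde u_j$ starts at $1+O(\beta_0)$ and changes by $O(\beta_j)$ in step $j$. It therefore equals $\phi+O(\beta_j)$ for all $j\le k$, where $\phi=\tilde u_{k,\mathsf{one}}=1+O(\beta_0)$.

Set $\hat X_0=X_0$ and $\hat X_{j+1}=B(\tilde u_j/\phi)_+$. Then (11) gives
$$\tilde u_j/\phi=C\hat X_j+c+O(\beta_j),\qquad\hat X_{j+1}=F(\hat X_j)+O(\beta_j).$$
We have $\sum_j\beta_j=3\beta_0$. So (8) yields $\|\hat X_k-X_k\|=O(\beta_0)$ when $\varepsilon M$ is large. Thus
$$u_k=\phi\,\varepsilon M(3/2)^k\big(CX_k+c+O(\beta_0)\big). \tag{12}$$
Since $\|X_k\|=O(k+1)$ and $t_k\ge2^kM$, this gives $\|u_k\|/t_k=O(\varepsilon)$. For small $\varepsilon$, Step 4 applies to phase $k$. By induction, (10)–(12) hold for every $k$.

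**Step 6: the output.** For $k<N$, (12) gives $u_{k,\mathsf{halt}}<0$ and $u_{k,\mathsf{run}}\ge\varepsilon M/2$. By (10), $o(t)\le o(t_k)+O(1)$ within the phase, and $o(t_{k+1})\le o(t_k)$. So $o\le-M+O(1)$ until time $t_N$. We have $\dot\theta_\star<0$ whenever $o,\theta_\star\le-4$, so also $\theta_\star\le-M+O(1)$ until $t_N$.

For $k\ge N$, the roles of $\mathsf{halt}$ and $\mathsf{run}$ are exchanged. Now $o(t)\ge o(t_k)-O(1)$ and $o(t_{k+1})\ge o(t_k)+1$. Hence $o\to\infty$, and eventually $\dot\theta_\star\ge\frac34$.

**Step 7: starting from zero.** We return to time $\tau\ge0$, with $\theta(0)=0$ and $|\zeta|\le\frac12$. Add a coordinate $s$ with $\dot s=-K$, and add the term $KM_0[s]\vartheta$ to the right-hand side of (9). Put $E(\tau)=K\int_0^\tau[s]$. Then
$$0.47\le E(\infty)\le1,\qquad E(\infty)-E(\tau)\le2e^{-K\tau}.$$

The function $\tilde\theta=\theta+M_0(E(\infty)-E(\tau))\vartheta$ starts at $M_0E(\infty)\vartheta$. Its derivative is the right-hand side of (9), evaluated on the signals of $\theta$. Choose $M_0$ large and then $K$ large. For $\tau\ge1$ we get $\|\tilde\theta-\theta\|\le\frac12$, so $\tilde\theta$ solves (9) with a disturbance bounded by 1. With $t=\tau+M_0E(\infty)$, it meets the initial conditions of Step 2 at $\tau=1$.

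Step 6 now gives (iii), and $\theta_\star\le0$ on $[1,4N]$. On $[0,1]$ we have $E(\tau)\ge\tau/6$, so $\theta_\star\le5\tau-M_0\tau/6\le0$. If $\tau\ge1$ and $\theta_\star\ge0$, then
$$\dot\theta_\star\ge4\sigma(-\tfrac12)-1-2KM_0e^{-K}>0 .$$
This proves (ii).

Take $K$ and $1/\varepsilon$ to be integers, and $M_0$ a multiple of $4/\varepsilon$. All coefficients are then multiples of $\frac14$. Speeding up time by a factor of 4 gives an integer matrix, and (i) follows. ∎

## Appendix D. Proof of Theorem 1

We build an instance with costs in $[0,2]$ and analyze $(\eta,1)$-admissible runs on it. Halving the costs and the threshold has the same effect on (3) as halving the weights. The theorem then follows with $\eta_0=\eta/2$.

**Construction.** Choose an odd $n$ with $\gamma^n\le\frac12$ and $\ell_1\le\gamma\ell_0/1000$. Put
$$\chi_{\rm key}=\frac{10\ell_1}{\gamma\ell_0}\le\frac1{100},\qquad B=5+2\chi_{\rm key}\Big(\frac3{\ell_1}+2\Big),\qquad R=\frac{B+1}{\chi_{\rm key}}+4 .$$
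Take $W$ from Lemma 1. Build its network with $\iota=1$ and $\chi=1/(200R)$, and with $D$ also large enough that $8^{-D}\le\ell_1/100$. Add a regulator and two further decision states.

The *key* is a reader of row $\star$ with contrast $\chi_{\rm key}$. Its value is within $8^{-D}$ of $\bar V-\chi_{\rm key}x_{\rm key}\mathbf e$, where
$$\bar V=\tfrac{1-g}2\mathbf 1+g\big((0,\ell_0)+a^*\Lambda\mathbf 1\big)\in[\tfrac14,\tfrac34]^2 .$$

The *gate* has zero cost. Action $+$ leads to $\mathrm{prism}(\mathrm{key})$. Action $-$ leads to a sink of value $(0,\ell_0)+\Lambda\bar V+\frac{\ell_1}\gamma(-9,1)$, which lies in $[0,1]^2$. For every policy,
$$\big|G_0(\mathrm{gate})/\ell_1-(10x_{\rm key}-9)\big|\le0.01,\qquad\big|G_1(\mathrm{gate})/\ell_1-1\big|\le0.02. \tag{13}$$

The initial state begins a path of cost $(0,2)$ to $\mathrm{add}(\mathrm{gate},\mathrm{prism}(\mathrm{regulator}))$. No transition returns to this path. For a constant vector $\bar J$,
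$$(J_0,J_1)=\bar J+g\omega\big(x_{\rm reg}(-\ell_0,\ell_1)-x_{\rm gate}G(\mathrm{gate})\big). \tag{14}$$
Set $b=\bar J_1+g\omega\ell_1/4$ and $\eta=g\omega\ell_1/10$. Since $x_{\rm reg}=\sigma(r_t)$, (13) and (14) give three implications:

- **(T1)** If $r_t\le-3$, then $J_1\le b-\eta$.
- **(T2)** If $r_t\ge5$ and $x_{\rm gate}\le0.6$, then $J_1\ge b+\eta$.
- **(T3)** If $x_{\rm gate}\ge0.9$, then $J_1\le b-\eta$, whatever the value of $x_{\rm reg}$.

By (T1) and Lemma 2, $r_t\ge-5$ for all $t$.

**The assumptions.** Let $\pi^*$ play $+$ at every decision state and be uniform elsewhere. By (6) and (13), every decision state has $G_0>0$ under $\pi^*$. So $\pi^*$ is greedy for its own robust objective critic, and it minimizes $V_0(s)$ at every state [4]. By (T3), $J_1(\pi^*)\le b-\eta$. Hence $\pi^*$ is optimal and Assumption 1 holds.

Off the initial path, $V_1\le1\le J_1$. On it, $V_1\le J_1$. Therefore $V_1^{\pi^*}(s)\le b$ at every state. The maximum in Assumption 3 thus equals $V_0^{\pi^*}(s)/\lambda$ for $\pi^*$, and no policy does better.

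If $\rho\le1/(2H^2)$, then $\delta\le1/(2H)$ and $\gamma(1+2\delta)<1$. This is Assumption 2.

**Proof of (a).** Let $t_1\le\infty$ be the first time at which $r_t>R-1$. Lemma 4 applies up to $t_1$, and we let $\theta$ be the resulting trajectory.

*Claim 1. If $t\le t_1$ and $\theta_\star\le0$ on $[0,\tau_t]$, then $r_t\le7$ and $x_{\rm key},x_{\rm gate}\le0.6$ at time $t$.*

Assume the claim at all earlier times. Then (T2) and Lemma 2 give $r_t\le7$. By Lemma 4, the key's logit is at most $0.075$. By (13), the gate's logit is at most
$$\ell_1\sum_{u<t}(-2.99\,\alpha_{0,u}+1.02\,\alpha_{1,u})\le-1.02\,\ell_1r_t\le0.006 .$$
Both probabilities are therefore below $0.6$, which proves the claim.

Since $R-1>7$ and $\tau_t\le t$, Lemma 1(i) shows that every $t\le N$ precedes $t_1$ and satisfies the claim. At such times $G_0(\mathrm{gate})<0$. So (14) gives
$$J_0(\pi_t)\ge\bar J_0-g\omega\ell_0\ge J_0(\pi^*)+0.99\,g\omega\ell_1\ge J_0(\pi^*)+\eta .$$

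**Proof of (b).**

*Claim 2. If at some time $x_{\rm gate}\ge\frac12$ and the key's logit is at least $B$, then $\pi_t\to\pi^*$.*

While the key's logit is at least 5, both coordinates of $G(\mathrm{gate})$ are at least $0.89\ell_1$. After a further total weight of at most $3/\ell_1+1$, the probability $x_{\rm gate}$ exceeds $0.9$, and it keeps rising. By (T3) and admissibility, the constraint weight spent after that is at most 1.

By (6), $G_0(\mathrm{key})>0$ and $G_1(\mathrm{key})\ge-2\chi_{\rm key}$. So the key's logit falls by at most $2\chi_{\rm key}(3/\ell_1+2)=B-5$. It therefore never drops below 5.

Thus $\sum_t\alpha_{1,t}<\infty$ and $\sum_t\alpha_{0,t}=\infty$. At every decision state, $G_0$ is now bounded below by a positive constant and $|G_1|\le1$. All decision logits tend to $+\infty$, which proves the claim.

Now let $N<\infty$. If $t_1=\infty$, then Lemmas 1(iii) and 4 send the key's logit to $+\infty$. By (13) the gate's logit also tends to $+\infty$, and Claim 2 applies.

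If $t_1<\infty$, consider the last block before $t_1$ on which $r_t\ge R-4$. It carries objective weight greater than 1. So it contains a time $t'$ with $J_1(\pi_{t'})<b+\eta$, and (T2) gives $x_{\rm gate}>0.6$ at that time. By Claim 1 and Lemma 1(ii), $\theta_\star(\tau_{t'})>0$. The key's logit at time $t'$ is therefore at least $\chi_{\rm key}(R-4)-1=B$, and Claim 2 applies. ∎

## Appendix E. Proof of Theorem 2

**Upper bound.** Let $i_t$ be the critic used at time $t$, and put $A_t(s)=\langle\pi_{t,s}-\bar\pi_s,Q_{i_t}^{\pi_t}(s,\cdot)\rangle$. By Pinsker's inequality, replacing the maximum in (2) by the nominal expectation loses at most $\sqrt{\rho/2}$. Hence
$$V_{i_t}^{\pi_t}\le A_t+\sqrt{\rho/2}+(1-\gamma)c_{i_t}^{\bar\pi}+\gamma P_0^{\bar\pi}V_{i_t}^{\pi_t},$$
where $c_i^{\bar\pi}$ and $P_0^{\bar\pi}$ are the cost and kernel averaged under $\bar\pi$. Let $\bar d$ be the normalized nominal occupancy of $\bar\pi$. Unrolling the inequality, and bounding the nominal value of $\bar\pi$ by its robust value, gives
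$$J_{i_t}(\pi_t)-J_{i_t}(\bar\pi)\le H\,\mathbb E_{\bar d}[A_t]+H\sqrt{\rho/2}.$$

Exponential weights with unit learning rate and losses in $[0,l_t]$ has regret at most $\log|\mathcal A|+\sum_tl_t^2/8$ [23, Chapter 2]. So at every state,
$$\sum_{t<T}\alpha_{i_t,t}A_t(s)\le\log|\mathcal A|+\bar\alpha w_T/8 .$$
Averaging shows that some $t<T$ has $J_{i_t}(\pi_t)-J_{i_t}(\bar\pi)\le\epsilon_T$. If $i_t=1$, then $J_1(\pi_t)>b-\eta\ge J_1(\bar\pi)+\epsilon_T$, which is a contradiction. So $i_t=0$, and this also forces $J_1(\pi_t)<b+\eta$.

**Lower bound.** Let $m=\lfloor\min\{H,1/\delta\}\rfloor$, and choose $C$ so that $m\ge3000$. Put $\beta_k=(m-k)\delta/32$.

For $k=1,\dots,m$, a coin $C_k$ leads to the two states $(k,+)$ and $(k,-)$. All these states have cost $\frac12\mathbf 1$. At $(k,\pm)$, the agent either continues to $C_{k+1}$ or exits to a sink of value
$$\tfrac12\mathbf 1+\gamma^{2(m-k)}(\beta_k\mathbf 1\pm\mathbf e/8).$$
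At $k=m$ both actions exit. The initial distribution is uniform on $C_1$ and a regulator. The threshold is $b=\frac12+\frac12\gamma^{2m}\beta_1$.

Write $V(C_k)=\frac12\mathbf 1+\gamma^{2(m-k+1)}(\beta_k\mathbf 1+E_k)$ and $F_k=E_{k+1}-\frac\delta{32}\mathbf 1$. Let $x_\pm$ be the exit probabilities at stage $k$, and let $\bar x$ be their mean. The worst-case mean of a coin is the average of its two outcomes plus $\delta$ times their absolute difference. Hence $E_m=\frac\delta4\mathbf 1$ and, coordinatewise,
$$E_k=\frac{x_+-x_-}{16}\mathbf e+(1-\bar x)F_k+\delta\Big|\frac{\bar x}4\mathbf e-(x_+-x_-)F_k\Big|. \tag{15}$$
The exit logit at $(k,\pm)$ is
$$\gamma^{2(m-k)+1}\Big(\sum_{u<t}\langle\alpha_u,F_k(u)\rangle\mp\frac{r_t}8\Big). \tag{16}$$
The objective and constraint values satisfy
$$(J_0,J_1)=b\mathbf 1-\tfrac12(\sigma(r_t)-\tfrac12)\mathbf e+\tfrac12\gamma^{2m}E_1. \tag{17}$$

We show by induction on $t$ that $|r_t|\le8\delta$ and that $E_k\in[\delta/32,\delta]^2$ for all $k$.

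Assume this at all earlier times. Since $\sigma(6\delta)-\frac12\ge1.2\delta$, (17) shows that at those times $r\ge6\delta$ implies $J_1\ge b+\delta/10$, and $r\le-6\delta$ implies $J_1\le b-\delta/10$. We have $\eta,\bar\alpha\le\delta/10$, so Lemma 2 gives $|r_t|\le8\delta$.

The earlier vectors $F_k(u)$ are nonnegative. So (16) gives $x_\pm\ge0.4$ and $|x_+-x_-|\le\delta/2$ at every stage. If $F_k\in[0,\delta]^2$, then (15) places both coordinates of $E_k/\delta$ in
$$\Big[0.1-\tfrac1{32}-\tfrac{\delta^2}2,\ \ \tfrac1{32}+0.6+\tfrac14+\tfrac{\delta^2}2\Big]\subset\big[\tfrac1{32},1\big].$$
Backward induction on $k$ completes the step.

By (17), $J_0(\pi_t)\ge b-\delta$ for all $t$. Let $\bar\pi$ be uniform at the regulator and continue until stage $m$. Then
$$J_0(\bar\pi)=J_1(\bar\pi)=b-\gamma^{2m}(m-9)\delta/64 .$$
Since $\gamma^{2m}\ge\frac1{16}$, the slack of $\bar\pi$ and the gap $J_0(\pi_t)-J_0(\bar\pi)$ are both at least $m\delta/2000$. Finally, $m\delta\ge\frac14\min\{1,H\sqrt\rho\}$. ∎

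## Appendix F. Proof of Theorem 3

**Part (a).** If the nominal CMDP is infeasible, take $\mu=1$ and a policy that is nominally optimal for $c_1$ at every state.

Otherwise, solve its linear program. This gives an optimal occupancy measure and a multiplier $\mu/(1-\mu)$ for some $\mu\in[0,1)$. The occupancy measure uses only actions that are optimal for the cost $(1-\mu)c_0+\mu c_1$. Complete its policy with such actions at unvisited states.

In both cases, (4) holds exactly for the nominal values. By Lemma 3, passing to robust values raises each residual by at most $\sqrt{\rho H/2}$. Residuals never exceed 1, since robust and nominal values lie in $[0,1]$.

**Membership in PPAD.** Consider the map
$$(\pi,\mu)\mapsto\Big(\big(\mathrm{Proj}(\pi_s-Q^\pi_\mu(s,\cdot))\big)_s,\ \mathrm{Proj}_{[0,1]}(\mu+J_1(\pi)-b)\Big),$$
with Euclidean projections onto the simplices. Its Lipschitz constant is polynomially bounded, and robust value iteration approximates it in polynomial time. Finding a point that such a map moves by at most a given amount is in PPAD [22]. By the variational inequality for projections, a displacement of Euclidean length $d$ gives residuals $O(d\sqrt{|\mathcal A|})$ in (4).

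**Hardness.** Define $\mathrm{reg}(x,u)=u_+-xu$ for $x\in[0,1]$. This function is positively homogeneous and 1-Lipschitz in $u$.

Rubinstein [20] proved that, for an absolute constant $\epsilon_*>0$, it is PPAD-hard to find an $\epsilon_*$-Nash equilibrium of a two-action polymatrix game of degree three with bounded payoffs. In such a game, the payoff difference of player $j$ is an affine function $(Ux)_j$ with at most four nonzero coefficients, all bounded, where $x_0=1$. The task is to find $x$ with $\mathrm{reg}(x_j,(Ux)_j)\le\epsilon_*$ for every $j$.

Let $K=\lceil4/\epsilon_*\rceil$, and round $KU$ to an integer matrix $W$. Build its network with $\iota=0$ and $\chi=\frac14$. The depth $D$ is an absolute constant. Since $\gamma\ge\frac12$ and $\delta\le\frac14$, the number $\kappa$ is bounded below by an absolute constant. Add a regulator with initial probability $0.9$, spread the remaining probability over the other states, and set $b=\frac12$.

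Let $(\pi,\mu)$ be an $\epsilon$-equilibrium with $\epsilon\le0.1$. Suppose that $1-2\mu>20\epsilon$. Then the regulator has $x_{\rm reg}>0.95$, so $J_1-b>0.35$. As $\mu<\frac12$, this contradicts (4). The opposite case is symmetric, so $|1-2\mu|\le20\epsilon$.

Write $\Sigma(v)=v_0+v_1$, $\ell=\ell_0-\ell_1$ and $S=\max_j|\Sigma(\nu_j)|$. By (7), and because $\Sigma(\Lambda v)=\ell_1\Sigma(v)+\ell v_0$,
$$|\Sigma(\Lambda y_k)-\ell x_k|\le S+3\cdot8^{-D}\ell .$$
The definition of $\nu_j$ then gives $S\le8^{-D}(\ell+S+3\cdot8^{-D}\ell)$, so $S\le2\cdot8^{-D}\ell$. It follows that
$$|\Sigma(\nu_j)-\kappa\ell(Wx)_j|\le5\cdot8^{-D}\|W\|\kappa\ell\le\kappa\ell .$$
By (6),
$$\Big|(1-\mu)G_0(s_j)+\mu G_1(s_j)-\frac{\kappa\ell}8(Wx)_j\Big|\le\frac{\kappa\ell}8+20\epsilon .$$
If $\epsilon\le\kappa\ell/168$, condition (4) at $s_j$ implies $\mathrm{reg}(x_j,(Wx)_j)\le2$. Rounding gives $|(Wx)_j-K(Ux)_j|\le2$. Hence $\mathrm{reg}(x_j,(Ux)_j)\le4/K\le\epsilon_*$, and $x$ solves the game.

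It remains to choose the prism. Let $n=2k+1$ be the largest odd integer not exceeding $\min\{H,1/(4\delta^2)\}$. For $u\in[q,p]$,
$$\frac d{du}\Pr[\mathrm{Bin}(n,u)>n/2]=n\binom{2k}k(u(1-u))^k\ge\frac{\sqrt n}2(1-4\delta^2k)\ge\frac{\sqrt n}4 .$$
Also $\gamma^n\ge\frac14$. Thus $\ell\ge\delta\sqrt n/8$, which is at least an absolute constant times $\min\{1,\sqrt{\rho H}\}$. ∎
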